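\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FN}{\mathcal{F}_N}
\newcommand{\hb}{\hat\beta_N}
\newcommand{\tb}{\tilde\beta}

\title{A short proof of asymptotic normality for the subsampled Cox estimator, with a corrected covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subsampling reduces the cost of fitting the Cox model to a large dataset. Qiao, Li, Xiao, Lin and Zhou (2023) state that, given the full dataset, the weighted subsample estimator is $\sqrt r$-consistent and asymptotically normal, where $r$ is the subsample size. We derive both properties from one second-moment calculation, which also gives a linear expansion with remainder of order $1/r$. No empirical process or martingale theory is applied to the subsample. Covariates may be time-dependent and unbounded, weights may be unbounded, and $r$ need not be small relative to the full sample size. The covariance printed by Qiao et al.\ omits a cross term. We prove the theorem with this term restored and show by an example that the printed formula fails.
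\end{abstract}

\section{Introduction}

Disease registries and loan portfolios produce survival datasets so large that fitting the proportional hazards model \citep{cox} can be costly. One remedy is to draw a small subsample with unequal probabilities and to maximize a weighted partial likelihood. Both the choice of probabilities and the subsequent inference rest on a central limit theorem for the resulting estimator, conditional on the full dataset.

Several such theorems are available. \citet{keret} treated rare events, keeping all failures and sampling the censored records. \citet{zhang} sampled both kinds of record, assuming bounded time-independent covariates, bounded weights and a vanishing sampling fraction. \citet{qiao} stated the theorem for time-dependent covariates, and theirs is the version considered here. More recently, \citet{han} studied Poisson subsampling in a partially linear additive Cox model.

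The difficulty is that the weighted score is not a sum of independent terms, because each term contains a ratio of risk-set averages. One approach controls these averages uniformly in time. For example, in case-cohort studies with bounded weights and covariate paths of bounded variation, \citet{nan} establish Donsker properties, prove consistency, and then apply a theorem on semiparametric Z-estimators. A second approach uses the U-statistics of \citet{hoeffding}, as \citet{babu} did for the product-limit estimator and \citet{gu} did for the Cox estimator. The recent argument of \citet{hait} combines the two: supremum bounds remove the random denominator, and a U-statistic decomposition handles what is left.

Our proof belongs to the second group. It rests on the observation that uniform convergence is never needed. Two scalar averages keep all the risk-set averages in a compact set, and after that, mean-square bounds at a fixed time suffice. One lemma then linearizes the score, the information matrix and the Breslow estimator. The rest is the classical local argument of \citet{cramer}, made global by concavity as in \citet{ag} and \citet{hp}. This removes the function classes, the stochastic equicontinuity, the bounded variation assumption and the separate proof of consistency. The only limit theorem applied to the subsample is that of Lindeberg and Feller.

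Two qualifications are necessary. First, Theorem 2 of \citet{qiao} is false with its printed covariance, so we prove it with the correct one. The correct form is the familiar sandwich of score residuals \citep{linwei,binder,lin,zhang}, and we claim no novelty for it. Second, the preprint places its conditions (C1)--(C6) and its proofs in an appendix that it does not include. We therefore state our own conditions and cannot compare them with those item by item. Our remarks concern that preprint only. We have not examined its later journal version or the supplementary proofs of \citet{zhang}.

Section 2 introduces the estimators and states the results. Section 3 gives the counterexample, and Section 4 concludes. The conditions and all proofs are in the Appendix.

\section{Methods}

\subsection{The model and the full dataset estimator}

The full dataset $\FN$ consists of independent copies $(Z_i,X_i,\delta_i)$, $i=1,\dots,N$, of a covariate path $Z(\cdot)$ in $\mathbb R^p$, a follow-up time $X=\min(T,C)$ and an indicator $\delta=I(T\le C)$. Given $Z$, the failure time $T$ is independent of the censoring time $C$ and has hazard $\lambda_0(t)e^{\beta_0^\top Z(t)}$. Each covariate path is left-continuous and bounded on $[0,\tau]$, with a bound that may depend on the path. Integrals are over $[0,\tau]$ unless limits are shown, and $\|\cdot\|$ is the Euclidean norm of the entries of an array.

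For any array $x_1,\dots,x_N$, write $\PP x=N^{-1}\sum_i x_i$. Let $N_i(t)=I(X_i\le t,\delta_i=1)$, $Y_i(t)=I(X_i\ge t)$, $\bar N=N^{-1}\sum_iN_i$, and
\[
S^{(k)}(\beta,t)=\frac1N\sum_{i=1}^NY_i(t)e^{\beta^\top Z_i(t)}Z_i(t)^{\otimes k},\qquad \bar Z=S^{(1)}/S^{(0)} .
\]
With $z_i=\int Z_i\,dN_i$, the log partial likelihood (up to a constant), its gradient and its negative Hessian are
\begin{equation}\label{full}
\begin{gathered}
\ell(\beta)=\beta^\top\PP z-\int\log S^{(0)}\,d\bar N,\qquad
U(\beta)=\PP z-\int\bar Z\,d\bar N,\\
H(\beta)=\int\Big\{\frac{S^{(2)}}{S^{(0)}}-\bar Z^{\otimes2}\Big\}\,d\bar N .
\end{gathered}
\end{equation}
The full dataset estimator $\hb$ solves $U(\beta)=0$. The score residual of subject $i$ is $\psi_i(\beta)=a_i(\beta)-q_i(\beta)$, where
\[
a_i(\beta)=\int(Z_i-\bar Z)\,dN_i,\qquad
q_i(\beta)=\int(Z_i-\bar Z)\frac{Y_ie^{\beta^\top Z_i}}{S^{(0)}}\,d\bar N .
\]
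The definition of $\bar Z$ gives $\PP q(\beta)=0$, and hence $\PP\psi(\beta)=U(\beta)$.

\subsection{The subsample estimator}

Given $\FN$, draw indices $I_1,\dots,I_r$ independently with positive probabilities $\pi_1,\dots,\pi_N$, which may depend on $\FN$. If they also depend on a pilot sample, include that sample in $\FN$. Put
\[
w_i=\frac1{N\pi_i},\qquad \PP^*x=\frac1r\sum_{k=1}^rw_{I_k}x_{I_k}.
\]
Replacing every full average by $\PP^*$ defines $\bar N^*$ and $S_*^{(k)}$, and then $\ell^*$, $U^*$ and $H^*$ as in \eqref{full}. The subsample estimator $\tb$ is the root of $U^*$, defined arbitrarily if there is no unique root. Our first result contains Theorem 1 of \citet{qiao}.

\begin{theorem}\label{th1}
Assume (A1)--(A3) of the Appendix. With probability tending to one as $N\to\infty$, for each $\varepsilon>0$ there are finite $\Delta_\varepsilon$ and $r_\varepsilon$ such that
\[
P\big(\|\tb-\hb\|\ge r^{-1/2}\Delta_\varepsilon\mid\FN\big)<\varepsilon\qquad\text{for all }r\ge r_\varepsilon .
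\]
For fixed $\varepsilon$, both $\Delta_\varepsilon$ and $r_\varepsilon$ are $O_P(1)$. In the same sense,
\begin{equation}\label{expansion}
\tb-\hb=H(\hb)^{-1}\,\PP^*\psi(\hb)+O_{P\mid\FN}(r^{-1}).
\end{equation}
\end{theorem}

The leading term in \eqref{expansion} is an average of $r$ conditionally independent vectors. Its covariance depends on the data and need not converge. We therefore express asymptotic normality through the bounded Lipschitz metric $d_{BL}$, which metrizes convergence in distribution.

\begin{theorem}\label{th2}
Assume (A1)--(A4) of the Appendix. As $N\to\infty$ and $r\to\infty$,
\[
d_{BL}\Big(\mathcal L\big\{\sqrt r(\tb-\hb)\mid\FN\big\},\ \mathcal N(0,\Sigma)\Big)\to0\quad\text{in probability},
\]
where $\Sigma=H^{-1}WH^{-1}$, $H=H(\beta_0)$ and
\[
W=\frac1{N^2}\sum_{i=1}^N\frac1{\pi_i}\{a_i(\beta_0)-q_i(\beta_0)\}^{\otimes2}.
\]
\end{theorem}

The same proof covers the Breslow estimators $\hat\Lambda_0(t,\beta)=\int_0^td\bar N/S^{(0)}$ and $\tilde\Lambda_0(t,\beta)=\int_0^td\bar N^*/S_*^{(0)}$. For fixed $t\in[0,\tau]$, define
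\[
\Gamma(\beta)=\int_0^t\frac{S^{(1)}}{(S^{(0)})^2}\,d\bar N,\qquad
b_i(\beta)=\int_0^t\frac{dN_i}{S^{(0)}}-\int_0^t\frac{Y_ie^{\beta^\top Z_i}}{(S^{(0)})^2}\,d\bar N,
\]
and $\chi_i(\beta)=b_i(\beta)-\Gamma(\beta)^\top H(\beta)^{-1}\psi_i(\beta)$.

\begin{corollary}\label{cor}
Under (A1)--(A3),
\[
\tilde\Lambda_0(t,\tb)-\hat\Lambda_0(t,\hb)=\PP^*\chi(\hb)+O_{P\mid\FN}(r^{-1}).
\]
If (A4) holds with $\chi$ in place of $\psi$, then $\sqrt r$ times this difference is asymptotically normal in the sense of Theorem \ref{th2}, with variance $N^{-2}\sum_i\chi_i(\beta_0)^2/\pi_i$.
\end{corollary}

\subsection{Choice of subsampling probabilities}

By Theorem \ref{th2}, $\operatorname{tr}\Sigma=N^{-2}\sum_i\|H^{-1}\psi_i(\beta_0)\|^2/\pi_i$. \citet{qiao} require the failures and the censored records to receive total probabilities equal to their proportions in $\FN$. Suppose no residual vanishes. Then the Cauchy--Schwarz inequality shows that, under this constraint, the trace is minimized by taking $\pi_i$ proportional to $\|H^{-1}\psi_i(\beta_0)\|$ within each group. This is a constrained form of the A-optimal rule of \citet{zhang}.

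Probabilities built from residuals can be small enough to violate (A3). The mixture $(1-\alpha)\pi_i+\alpha/N$ with fixed $\alpha\in(0,1)$, also used by \citet{zhang}, preserves the group totals and ensures $w_i\le1/\alpha$.

\section{A counterexample to the printed covariance}

Each $N_i$ jumps at most once, so the matrix that \citet{qiao} use in place of $W$ is
\[
V=\PP\{w(a^{\otimes2}+q^{\otimes2})\}=W+\PP\{w(aq^\top+qa^\top)\},
\]
evaluated at $\beta_0$. Whenever the last term is $o_P(1)$, Theorem \ref{th2} gives their statement as printed. That term need not vanish, however, even for uniform sampling and one binary covariate.

\begin{proposition}\label{prop}
Let $Z=\pm1$ with equal probabilities, $\beta_0=0$, $\lambda_0\equiv1$, $C=\tau=1$ and $\pi_i=1/N$. Then (A1)--(A4) hold and, in probability,
\[
H^{-1}WH^{-1}\to\frac1{1-e^{-1}}\approx1.58,\qquad
H^{-1}VH^{-1}\to\frac{3-5e^{-1}}{(1-e^{-1})^2}\approx2.90 .
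\]
\end{proposition}

Uniform sampling satisfies the constraint on group totals. Hence no regularity conditions that admit this example can yield the printed covariance.

\section{Conclusions}

The rate and the normal limit of the subsampled Cox estimator both follow from one elementary lemma and Taylor's formula. The bounds are uniform over all datasets for which three explicit quantities are bounded, so no relation between $r$ and $N$ arises. The proof uses the independence of the draws and a positive probability of being at risk at $\tau$. Sampling without replacement and vanishing risk sets would need further arguments.

\appendix
\section{Appendix: conditions and proofs}

\subsection{Regularity conditions}

Fix any $\rho>0$ and let $B=\{\beta:\|\beta-\beta_0\|\le2\rho\}$. Collect the risk-set terms in one vector,
\[
f_i(\beta,t)=Y_i(t)e^{\beta^\top Z_i(t)}\big(1,Z_i(t),Z_i(t)^{\otimes2},Z_i(t)^{\otimes3}\big),\qquad S=\PP f,\qquad S_*=\PP^*f .
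\]
Each block of $f_i$ is the $\beta$-derivative of the preceding block. With extrema taken over $B\times[0,\tau]$, put
\[
G_i=1+\sup\big\{Y_i(t)\|Z_i(t)\|+\|f_i(\beta,t)\|\big\},\qquad
g_i=\inf Y_i(t)e^{\beta^\top Z_i(t)} .
\]
Then $0\le g_i\le G_i$, and $g_i>0$ whenever $X_i\ge\tau$. The conditions are as follows.
\begin{itemize}
\item[(A1)] $\hb\to\beta_0$ in probability, and $\|H(\beta_0)^{-1}\|=O_P(1)$.
\item[(A2)] $P(X\ge\tau)>0$.
\item[(A3)] $\PP(wG^2)=N^{-2}\sum_iG_i^2/\pi_i=O_P(1)$.
\item[(A4)] $L:=\PP\big[w\|\psi(\beta_0)\|^2\min\{1,r^{-1/2}w\|\psi(\beta_0)\|\}\big]\to0$ in probability.
\end{itemize}

Condition (A1) does not involve the subsample. By \citet[Sections 3 and 4]{ag}, it holds under (A2) if the paths have right limits, $\int\lambda_0\,dt<\infty$, $E\sup Y(t)\{1+\|Z(t)\|^2\}e^{\beta^\top Z(t)}<\infty$, and the limiting information matrix is positive definite.

For bounded covariates, (A3) says only that $N^{-2}\sum_i\pi_i^{-1}=O_P(1)$. Condition (A4) is Lindeberg's condition. By the bound \eqref{psi} below, (A3) and (A4) both follow from the Lyapunov condition $\PP(w^{1+\gamma}G^{2+\gamma})=O_P(1)$ for some $\gamma\in(0,1]$. By dominated convergence, they also follow from $\max_iw_i=O_P(1)$ and $EG_1^2<\infty$.

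\subsection{The linearization lemma}

Let
\[
K_N=\max\big\{\PP(wG^2),\ 1/\PP g,\ \|H(\hb)^{-1}\|\big\}
\]
if $\hb$ exists and $\|\hb-\beta_0\|\le\rho$, and let $K_N=\infty$ otherwise. Fix $K\ge1$ and a dataset with $K_N\le K$. Only the indices $I_k$ are now random, and $P^*$ and $E^*$ refer to them.

The letter $c$ denotes constants depending only on $(K,p,\rho)$. We write $R=O_*(r^{-\alpha})$ if, for every $\varepsilon>0$, there are $\Delta$ and $r_0$ depending only on $(\varepsilon,K,p,\rho)$ such that $P^*(\|R\|\ge\Delta r^{-\alpha})<\varepsilon$ for all $r\ge r_0$. An undefined quantity counts as infinite. In Lemma \ref{lem}, constants may also depend on $\varphi$; only four fixed functions $\varphi$ will be used.

Since the draws are independent,
\begin{equation}\label{var}
E^*\PP^*x=\PP x,\qquad E^*\|(\PP^*-\PP)x\|^2\le r^{-1}\PP(w\|x\|^2).
\end{equation}
Also $\PP G=E^*(w_{I_1}G_{I_1})\le\sqrt K$. By \eqref{var} and Chebyshev's inequality, the event
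\[
\mathcal E=\{\PP^*g\ge1/(2K),\ \PP^*G\le2K\}
\]
has probability at least $1-c/r$. For all $(\beta,t)\in B\times[0,\tau]$, the compact convex set
\[
\mathcal K=\{s=(s_0,s_1,s_2,s_3):s_0\ge1/(2K),\ \|s\|\le2K\}
\]
contains $S(\beta,t)$. On $\mathcal E$ it also contains every $S_*(\beta,t)$, and $\bar N^*(\tau)\le2K$.

The first three $\beta$-derivatives of $\log S^{(0)}$ are polynomials in $S$ and $1/S^{(0)}$, and such functions are bounded on $\mathcal K$. The same applies to $S_*$. Consequently,
\begin{equation}\label{lip}
H(\cdot)\text{ and, on }\mathcal E,\ H^*(\cdot)\text{ are bounded by $c$ and $c$-Lipschitz on }B.
\end{equation}
This uses only the bounds on $\PP(wG^2)$ and $1/\PP g$.

\begin{lemma}\label{lem}
Let $\varphi$ be twice continuously differentiable on $\{s_0>0\}$. Fix $\beta\in B$, and take all integrals over a fixed subinterval of $[0,\tau]$. Then
\begin{equation}\label{lin}
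\int\varphi(S_*)\,d\bar N^*-\int\varphi(S)\,d\bar N=(\PP^*-\PP)x+O_*(r^{-1}),
\end{equation}
where $x_i=\int\varphi(S)\,dN_i+\int\varphi'(S)f_i\,d\bar N$. In particular, the left side is $O_*(r^{-1/2})$.
\end{lemma}

\begin{proof}
We may take $\varphi$ real-valued. Every integral is a finite sum over the observed failure times. Put
\[
D_k=w_{I_k}f_{I_k}-S,\qquad \mu_k=w_{I_k}N_{I_k},\qquad y_k=w_{I_k}G_{I_k}+\PP G,
\]
so that $D:=S_*-S=r^{-1}\sum_kD_k$ and $\bar N^*=r^{-1}\sum_k\mu_k$. The triples $(D_k,\mu_k,y_k)$ are independent and identically distributed, and
\[
E^*D_k=0,\quad E^*\mu_k=\bar N,\quad \|D_k(t)\|\le y_k,\quad \mu_k(\tau)+\bar N(\tau)\le y_k,\quad E^*y_k^2\le4K .
\]
The remainder in \eqref{lin} equals $\int\{\varphi(S_*)-\varphi(S)\}\,d\bar N^*-\int\varphi'(S)D\,d\bar N$. On $\mathcal E$, Taylor's formula in $\mathcal K$ bounds its absolute value by $|R_1|+cR_2$, where
\[
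R_1=\int\varphi'(S)D\,d(\bar N^*-\bar N),\qquad R_2=\int\|D\|^2\,d\bar N^* .
\]
We bound these two quantities without conditioning on $\mathcal E$.

First, $R_1=r^{-2}\sum_{k,l}h_{kl}$, where $h_{kl}=\int\varphi'(S)D_l\,d(\mu_k-\bar N)$ and $|h_{kl}|\le cy_ky_l$. For $k\ne l$ we have $E^*(h_{kl}\mid I_k)=E^*(h_{kl}\mid I_l)=0$. Two off-diagonal terms are therefore orthogonal unless they have the same unordered pair of indices. Hence
\[
E^*\Big|r^{-2}\sum_kh_{kk}\Big|\le\frac cr,\qquad
E^*\Big(r^{-2}\sum_{k\ne l}h_{kl}\Big)^2\le\frac{2E^*h_{12}^2}{r^2}\le\frac c{r^2}.
\]

Second, separating the $k$th draw from $D$ gives
\[
R_2\le\frac2r\sum_k\int\|D-D_k/r\|^2\,d\mu_k+\frac2{r^3}\sum_ky_k^3 .
\]
The function $D-D_k/r$ is independent of $\mu_k$ and has mean square at most $4K/r$ at each $t$. So the first term has mean at most $8K/r$. The second term is at most $2(r^{-2}\sum_ky_k^2)^{3/2}$, and $r^{-2}\sum_ky_k^2$ has mean at most $4K/r$.

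Markov's inequality now gives \eqref{lin}. The last assertion follows from \eqref{var}, because $|x_i|\le cG_i$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

Take $\varphi(s)=s_1/s_0$. Then $\varphi'(S)f_i=(Z_i-\bar Z)Y_ie^{\beta^\top Z_i}/S^{(0)}$, so $\psi_i=z_i-x_i$. This expression involves only the first two blocks of $S$ and $f_i$, whose $\beta$-derivatives are again blocks of $S$ and $f_i$. Since $S\in\mathcal K$, it follows that
\begin{equation}\label{psi}
\|\psi_i(\beta)\|+\|\partial_\beta\psi_i(\beta)\|\le cG_i\qquad(\beta\in B).
\end{equation}
Apply Lemma \ref{lem} at $\beta=\hb$, first to this $\varphi$ and then to $s_2/s_0-(s_1/s_0)^{\otimes2}$. Using $\PP\psi(\hb)=U(\hb)=0$ together with \eqref{var} and \eqref{psi}, we obtain
\begin{equation}\label{UH}
\begin{aligned}
U^*(\hb)&=\PP^*\psi(\hb)+O_*(r^{-1})=O_*(r^{-1/2}),\\
H^*(\hb)&=H(\hb)+O_*(r^{-1/2}).
\end{aligned}
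\end{equation}

The eigenvalues of $H(\hb)$ are at least $1/K$. By \eqref{lip} and \eqref{UH}, there is a constant $c_0\in(0,\rho]$, depending only on $(K,p,\rho)$, for which the following hold with $P^*$-probability tending to one as $r\to\infty$, uniformly over datasets with $K_N\le K$: the event $\mathcal E$ occurs, the eigenvalues of $H^*(\hb+v)$ are at least $1/(4K)$ for all $\|v\|\le c_0$, and $\|U^*(\hb)\|<c_0/(8K)$. In that case
\[
\ell^*(\hb+v)-\ell^*(\hb)\le\|U^*(\hb)\|\,\|v\|-\frac{\|v\|^2}{8K}\qquad(\|v\|\le c_0).
\]
The maximizer over this ball thus satisfies $\|v\|\le8K\|U^*(\hb)\|<c_0$, so it is a root of $U^*$. It is the only root, because $\ell^*$ is concave on $\mathbb R^p$ and strictly concave on the ball. Hence $v=\tb-\hb=O_*(r^{-1/2})$. Using \eqref{lip} and \eqref{UH} once more,
\[
0=U^*(\tb)=U^*(\hb)-H^*(\hb)v+O_*(r^{-1})=\PP^*\psi(\hb)-H(\hb)v+O_*(r^{-1}).
\]
This is \eqref{expansion}, with remainder $O_*(r^{-1})$.

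It remains to check that $K_N=O_P(1)$. Its first entry is $O_P(1)$ by (A3). Its second is $O_P(1)$ by (A2) and the law of large numbers. Then \eqref{lip} and (A1) give $H(\hb)-H(\beta_0)=o_P(1)$, so the third entry is $O_P(1)$ as well. Moreover, $P(\|\hb-\beta_0\|\le\rho)\to1$. On the event $\{K_N<\infty\}$, whose probability tends to one, apply the bounds above with $K=\lceil K_N\rceil$. \qed

\subsection{Proof of Theorem \ref{th2}}

Write $\eta=\|\hb-\beta_0\|$, and let $d$ be the distance in the theorem. Fix $K$. Consider first any deterministic sequence of datasets, probabilities and subsample sizes with $K_N\le K$ and $\eta+L+1/r\to0$.

By \eqref{lip}, $H(\hb)^{-1}-H^{-1}\to0$. By \eqref{var} and \eqref{psi}, the vector $\sqrt r(\PP^*-\PP)\{\psi(\hb)-\psi(\beta_0)\}$ has mean square at most $c\eta^2$. Since $\PP\psi(\hb)=0$, expansion \eqref{expansion} becomes
\[
\sqrt r(\tb-\hb)=H^{-1}\frac1{\sqrt r}\sum_{k=1}^r(\xi_k-E^*\xi_k)+o_{P^*}(1),\qquad \xi_k=w_{I_k}\psi_{I_k}(\beta_0).
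\]
The $\xi_k$ are independent and identically distributed. They satisfy $\|E^*\xi_1\|\le c\eta$ by \eqref{psi}, $E^*\xi_1^{\otimes2}=W$, and
\[
E^*\big\{\|\xi_1\|^2I(\|\xi_1\|>\varepsilon\sqrt r)\big\}\le L/\varepsilon\to0\qquad(0<\varepsilon\le1).
\]
The matrices $H^{-1}$ and $W$ are bounded, so every subsequence has a further subsequence along which both converge. Along it, $\operatorname{Cov}^*(\xi_1)\to\lim W$. Convergence of the covariance and the last display are the hypotheses of the Lindeberg--Feller theorem \citep[Proposition 2.27]{vdv}. Thus $\sqrt r(\tb-\hb)$ converges in distribution to $\mathcal N(0,\lim\Sigma)$ along that subsequence. It follows that $d\to0$ along the whole sequence.

The sequence was arbitrary. So for each $\varepsilon>0$ there is $\gamma>0$ such that $K_N\le K$ and $\eta+L+1/r\le\gamma$ imply $d\le\varepsilon$. For the random dataset, therefore,
\[
P(d>\varepsilon)\le P(K_N>K)+P(\eta+L+1/r>\gamma).
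\]
The last term tends to zero by (A1) and (A4). Since $K_N=O_P(1)$, letting $K\to\infty$ completes the proof. \qed

\subsection{Proof of Corollary \ref{cor}}

Note that $\PP b(\beta)=0$. Lemma \ref{lem} on $[0,t]$, with $\varphi=1/s_0$ and with $\varphi=s_1/s_0^2$, gives
\begin{align*}
\tilde\Lambda_0(t,\hb)-\hat\Lambda_0(t,\hb)&=\PP^*b(\hb)+O_*(r^{-1}),\\
\partial_\beta\tilde\Lambda_0(t,\hb)&=-\Gamma(\hb)+O_*(r^{-1/2}).
\end{align*}
On $\mathcal E$, the second $\beta$-derivative of $\tilde\Lambda_0(t,\cdot)$ is bounded by $c$ on $B$, as in \eqref{lip}. Taylor's formula and \eqref{expansion} now give the stated expansion. As in \eqref{psi}, for small $\eta$ we have $|\chi_i(\beta_0)|\le cG_i$ and $|\chi_i(\hb)-\chi_i(\beta_0)|\le c\eta G_i$. Also $\PP\chi(\hb)=0$. The proof of Theorem \ref{th2} therefore applies with $\xi_k=w_{I_k}\chi_{I_k}(\beta_0)$ and without the factor $H^{-1}$. \qed

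\subsection{Proof of Proposition \ref{prop}}

Put $\theta=E\delta=1-e^{-1}$ and $m=\int_0^1te^{-t}\,dt=1-2e^{-1}$. Then $E(\delta X)=m$ and $EX^2=2m$.

By the Glivenko--Cantelli theorem, almost surely and uniformly on $[0,1]$,
\[
S^{(0)}(0,t)\to e^{-t},\qquad \bar Z(0,t)\to0,\qquad \bar N(t)\to1-e^{-t}.
\]
Hence $\hat\Lambda_0(t,0)=\int_0^te^s\,d\bar N(s)+o(1)$, which tends to $t$ uniformly by integration by parts. It follows that $a_i(0)=Z_i\delta_i+o(1)$ and $q_i(0)=Z_iX_i+o(1)$, uniformly in $i$. The law of large numbers gives
\[
H=\int(1-\bar Z^2)\,d\bar N\to\theta,\qquad W\to E(\delta-X)^2=\theta,\qquad V\to E(\delta+X^2)=\theta+2m,
\]
which yields both limits.

Finally, (A2) holds because $P(X\ge1)=e^{-1}$. Condition (A1) holds by the result of \citet{ag} quoted above, since $\theta>0$. Conditions (A3) and (A4) hold because $w_i=1$ and the $G_i$ are bounded. \qed

\begin{thebibliography}{99}

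\bibitem[Andersen and Gill(1982)]{ag}
Andersen, P.~K. and Gill, R.~D. (1982). Cox's regression model for counting processes: a large sample study. \emph{The Annals of Statistics}, 10:1100--1120.

\bibitem[Babu(1991)]{babu}
Babu, G.~J. (1991). Asymptotic theory for estimators under random censorship. \emph{Probability Theory and Related Fields}, 90:275--290.

\bibitem[Binder(1992)]{binder}
Binder, D.~A. (1992). Fitting Cox's proportional hazards models from survey data. \emph{Biometrika}, 79:139--147.

\bibitem[Cox(1972)]{cox}
Cox, D.~R. (1972). Regression models and life-tables. \emph{Journal of the Royal Statistical Society, Series B}, 34:187--202.

\bibitem[Cram\'er(1946)]{cramer}
Cram\'er, H. (1946). \emph{Mathematical Methods of Statistics}. Princeton University Press.

\bibitem[Gu(1992)]{gu}
Gu, M. (1992). On the Edgeworth expansion and bootstrap approximation for the Cox regression model under random censorship. \emph{Canadian Journal of Statistics}, 20:399--414.

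\bibitem[Hait(2026)]{hait}
Hait, S. (2026). Orthogonal validation-augmented Cox regression with internally validated failure indicators: cross-fitted estimation, risk-set linearization, and validation design. arXiv:2608.28839.

\bibitem[Han et~al.(2026)]{han}
Han, D., Sun, L., Wang, C., Wang, D., Wang, H., and Zhang, H. (2026). Efficient Poisson subsampling for the partially linear additive Cox model. arXiv:2608.19599.

\bibitem[Hjort and Pollard(2011)]{hp}
Hjort, N.~L. and Pollard, D. (2011). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

\bibitem[Hoeffding(1948)]{hoeffding}
Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{The Annals of Mathematical Statistics}, 19:293--325.

\bibitem[Keret and Gorfine(2023)]{keret}
Keret, N. and Gorfine, M. (2023). Analyzing big EHR data---optimal Cox regression subsampling procedure with rare events. \emph{Journal of the American Statistical Association}, 118:2262--2275.

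\bibitem[Lin(2000)]{lin}
Lin, D.~Y. (2000). On fitting Cox's proportional hazards models to survey data. \emph{Biometrika}, 87:37--47.

\bibitem[Lin and Wei(1989)]{linwei}
Lin, D.~Y. and Wei, L.~J. (1989). The robust inference for the Cox proportional hazards model. \emph{Journal of the American Statistical Association}, 84:1074--1078.

\bibitem[Nan and Wellner(2013)]{nan}
Nan, B. and Wellner, J.~A. (2013). A general semiparametric Z-estimation approach for case-cohort studies. \emph{Statistica Sinica}, 23:1155--1180.

\bibitem[Qiao et~al.(2023)]{qiao}
Qiao, N., Li, W., Xiao, F., Lin, C., and Zhou, Y. (2023). Optimal subsampling for the Cox proportional hazards model with massive survival data. arXiv:2302.02286, version of February 2023.

\bibitem[van der Vaart(1998)]{vdv}
van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Zhang et~al.(2024)]{zhang}
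Zhang, H., Zuo, L., Wang, H., and Sun, L. (2024). Approximating partial likelihood estimators via optimal subsampling. \emph{Journal of Computational and Graphical Statistics}, 33:276--288. arXiv:2210.04581.

\end{thebibliography}
\end{document}
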